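\documentclass[11pt,leqno]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\small

\title{\bf Negative moments, small ball comparisons and lower deviations of log-concave vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\footnotesize
We compare the negative moments of an arbitrary norm $\phi$ of an isotropic log-concave vector $X$ in $\R^n$ with those of the same norm of a standard Gaussian vector $G$. For $1\ls q<n$,
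$$ \frac{c}{\sqrt{\ln(en/q)}}\,\|\phi(G)\|_{-q}\ls\|\phi(X)\|_{-q}\ls C\sqrt{\ln(en/q)}\,\|\phi(G)\|_{-q}, $$
and both factors have optimal order for every $n$ and $q$. This follows from a comparison of measures: for every origin symmetric convex body $K$ and every $t\gr C$,
$$ \PP\{X\in K\}\ls \exp\bigl(ne^{-ct^2}\bigr)\,\PP\{G\in tK\}, $$
and the same holds with $X$ and $G$ interchanged. When $X$ is also symmetric, we prove that every even convex Lipschitz function of $X$ has a dimension free subgaussian lower tail. Together with the recently announced (B)-theorem for even log-concave measures, this gives $\|\phi(X)\|_{-q}\gr\E\phi(X)-C\sqrt q\,\operatorname{Lip}(\phi)$ for symmetric $X$ and all $q\gr1$.
\end{abstract}

\section{Introduction}

The expectation of a norm depends very little on the isotropic log-concave measure with respect to which it is taken. If $X$ is isotropic and log-concave in $\R^n$ and $G$ is standard Gaussian, then every norm $\phi$ satisfies
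\begin{equation}\label{eq:first}
\frac{c}{\sqrt{\ln(en)}}\,\E\phi(G)\ls\E\phi(X)\ls C\sqrt{\ln(en)}\,\E\phi(G).
\end{equation}
This combines work of Eldan and Lehec~\cite{EL}, Bizeul and Klartag~\cite{BK} and Letwin~\cite{Letwin}. Hmadi and Liakopoulos~\cite{HL} extended~\eqref{eq:first} to moments of order $q\gr1$. Their examples show that the loss must grow with $q$, at least as $\sqrt{\ln(en)+q}$.

We ask what happens at negative orders. For a positive random variable $\xi$ and $q>0$, write $\|\xi\|_{-q}=(\E\xi^{-q})^{-1/q}$. The quantity $\|\phi(X)\|_{-q}$ is positive precisely when $q<n$. It is equivalent to $\E\phi(X)$ for $q\ls1/2$, by a theorem of Lata\l a~\cite{Latala}. For $q\gr1$ it can be arbitrarily small compared with the mean, so~\eqref{eq:first} gives no comparison. There are thus two questions: whether $\|\phi(X)\|_{-q}$ is still determined by its Gaussian counterpart, and for which $q$ it stays close to $\E\phi(X)$.

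The answer to the first question is that the comparison holds at all orders and improves as $q$ grows.

\begin{theorem}\label{th:negative}
Let $X$ be an isotropic log-concave vector in $\R^n$ and let $\phi$ be a norm. For every $1\ls q<n$,
\begin{equation}\label{eq:negative}
\frac{c}{\sqrt{\ln(en/q)}}\,\|\phi(G)\|_{-q}\ls\|\phi(X)\|_{-q}\ls C\sqrt{\ln(en/q)}\,\|\phi(G)\|_{-q}.
\end{equation}
For every such $n$ and $q$, both factors are optimal up to absolute constants.
\end{theorem}

In particular, when $q$ is proportional to $n$, all isotropic log-concave vectors have equivalent moments of order $-q$ in every norm. Negative moments of the Euclidean norm were studied by Paouris~\cite{Paouris}. For that norm, the lower bound in~\eqref{eq:negative} with $q$ proportional to $n$ is equivalent to the slicing theorem~\cite{DP,KL,Bizeul}, which we use. We know of no earlier Gaussian comparison at these orders for general norms. Unlike~\eqref{eq:first}, Theorem~\ref{th:negative} does not extend to non-symmetric gauges.

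We deduce Theorem~\ref{th:negative} from a comparison of the distributions themselves.

\begin{theorem}\label{th:smallball}
Let $X$ be an isotropic log-concave vector in $\R^n$. For every origin symmetric convex body $K$ and every $t\gr C$,
\begin{enumerate}
\item[{\rm (i)}] $\PP\{X\in K\}\ls\exp\bigl(ne^{-ct^2}\bigr)\,\PP\{G\in tK\}$,
\item[{\rm (ii)}] $\PP\{G\in K\}\ls\exp\bigl(ne^{-ct^2}\bigr)\,\PP\{X\in tK\}$.
\end{enumerate}
In both parts the factor is optimal, up to the value of $c$, for every $n$ and $t$.
\end{theorem}

The factor does not depend on $K$ and no power of the probability is lost. The theorem therefore applies to sets of arbitrarily small measure. It transfers Gaussian small ball estimates, such as those of Kuelbs and Li~\cite{KuelbsLi} and the recent characterization of Mourtada~\cite{Mourtada}, to all isotropic log-concave vectors. As an example, Corollary~\ref{cor:Sudakov} gives an $L_2$-Sudakov minoration with an exponentially small exceptional set.

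The closest earlier result is the quantitative reverse Harg\'e inequality of Brazitikos~\cite{Brazitikos}, which is the second input of the proof. It compares $X$ with multiples of $G$ in convex order, up to a Euclidean error whose second moment is at most $ne^{-ct^2}$. Such an estimate can place a vector near $K$, whereas we need the probability that it falls inside $K$, and $K$ may be much thinner than the error. For part~(i) we remove the error along an infinite sequence of Gaussian scales. The thin directions of $K$ then contribute the same determinant to both sides. For part~(ii) we apply the convex comparison to the function $x\mapsto-\ln\PP\{x+G\in K\}$.

\medskip

The second question leads to lower deviations. The Kannan--Lov\'asz--Simonovits (KLS) theorem, see~\cite{BKL}, gives exponential tails for Lipschitz functions of $X$. For the upper tail of a norm this rate cannot be improved. Under symmetry, the lower tail is always subgaussian.

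\begin{theorem}\label{th:deviation}
Let $X$ be symmetric, isotropic and log-concave in $\R^n$, and let $f:\R^n\to\R$ be even, convex and $b$-Lipschitz, where $b>0$. Then, for every $t>0$,
$$ \PP\{f(X)\ls\E f(X)-t\}\ls\exp(-ct^2/b^2). $$
\end{theorem}

Neither the symmetry of $X$ nor the evenness of $f$ can be omitted. Brazitikos and E.~Milman~\cite{BM} proved this estimate for the Euclidean norm, with sharp leading constant and without symmetry. For general convex functions, Paouris and Valettas obtained a subgaussian lower tail in Gauss space~\cite{PV1} and an exponential one for log-concave vectors~\cite{PV2}, both at the scale of the standard deviation. Our proof uses centered Gaussian tilts, an idea taken from~\cite{Brazitikos-slicing,BM}. Here the tilt is the solution of a maximization problem. This keeps the covariance bounded, so that the KLS theorem applies along a whole path of measures.

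For a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, let $\sigma_p(X)=\sup_{\|y\|_*\ls1}\|\langle y,X\rangle\|_p$ be the weak $p$-th moment of $X$.

\begin{theorem}\label{th:weakstrong}
Let $X$ be symmetric, nondegenerate and log-concave in $\R^n$, let $\|\cdot\|$ be a norm, and put $k=(\E\|X\|/\sigma_2(X))^2$. Then
\begin{equation}\label{eq:KV}
\PP\{\|X\|\ls\varepsilon\,\E\|X\|\}\ls\varepsilon^{ck},\qquad 0<\varepsilon\ls1/2,
\end{equation}
and, for every $q\gr1$,
\begin{equation}\label{eq:weakstrong}
\left(\E\|X\|^{-q}\right)^{-1/q}\gr\E\|X\|-C\sqrt q\,\sigma_2(X).
\end{equation}
\end{theorem}

Thus negative moments are stable up to order $ck$. For the Gaussian measure and the sphere, this phenomenon is due to Lata\l a and Oleszkiewicz~\cite{LO} and to Klartag and Vershynin~\cite{KV}. At positive orders the weak--strong problem necessarily involves $\sigma_q(X)$, which can be as large as $cq\,\sigma_2(X)$; see~\cite{HL,Zhang}. We pass from Theorem~\ref{th:deviation} to~\eqref{eq:KV} as in~\cite{LO,KV}. This step needs the (B)-theorem for even log-concave measures, which follows from the recent preprint~\cite{OpenAI}. No other result of this paper depends on that preprint.

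The results quoted from the literature are collected in Section~\ref{sec:prelim}. Theorem~\ref{th:smallball} is proved in Section~\ref{sec:smallball}, and its consequences, including Theorem~\ref{th:negative}, in Section~\ref{sec:negative}. Sections~\ref{sec:deviation} and~\ref{sec:weakstrong} contain the proofs of Theorems~\ref{th:deviation} and~\ref{th:weakstrong}.

\section{Notation and preliminary results}\label{sec:prelim}

The Euclidean norm and unit ball are $|\cdot|$ and $B_2^n$, and $\gamma$ is the law of $G$. The letters $c,C,c_1,C_1,\ldots$ stand for positive absolute constants, and $\simeq$ denotes equivalence up to such constants. A vector is isotropic if it has mean zero and covariance $I$, and symmetric if its law is even. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. We write $U\preceq_{\rm cx}U'$ if $\E F(U)\ls\E F(U')$ for all convex $F$. The polar of a body $D$ is $D^\circ$, its support function is $h_D$, and $N(A,D)$ is the covering number of $A$ by translates of $D$.

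Log-concavity is preserved by affine maps, marginals, convolutions and conditioning on convex sets. An even log-concave function is maximal at the origin. This gives Anderson's inequality: if $S,T$ are positive definite and $S^2\preceq T^2$, then $\PP\{SG\in K\}\gr\PP\{TG\in K\}$ for all origin symmetric convex $K$.

There is an absolute constant $L_0\gr1$ such that every log-concave probability density $g$ on $\R^d$, with covariance $B$, satisfies
\begin{equation}\label{eq:slicing}
(2\pi e)^{-d/2}\ls\|g\|_\infty\sqrt{\det B}\ls L_0^d.
\end{equation}
The left inequality holds because Gaussians maximize entropy for a given covariance. The right one is the slicing theorem of Klartag and Lehec~\cite{KL}. The KLS theorem~\cite[Theorem~1.1]{BKL} implies that, for log-concave $Y$ and $b$-Lipschitz $f$,
\begin{equation}\label{eq:KLS}
\Var f(Y)\ls Cb^2\|\Cov(Y)\|_{\rm op}.
\end{equation}
Lata\l a~\cite{Latala} proved that, for every nondegenerate log-concave $Y$ and every norm $\phi$,
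\begin{equation}\label{eq:Latala}
\PP\{\phi(Y)\ls\varepsilon\,\E\phi(Y)\}\ls C_0\varepsilon,\qquad\varepsilon>0,
\end{equation}
where we may take $C_0\gr2$. Hence $\|\phi(Y)\|_{-1/2}\gr c\,\E\phi(Y)$.

The next lemma is the case of one summand in~\cite[Corollary~1.3, (7) and (8)]{Brazitikos}, with $v=t^2$ and $a=1/t$, after taking traces.

\begin{lemma}[Brazitikos]\label{lem:coupling}
There are absolute constants $t_0\gr2$ and $c_0>0$ with the following property. If $X$ is isotropic and log-concave in $\R^n$ and $t\gr t_0$, then there are couplings $(X,X^-)$ and $(X,X^+)$ such that
$$ X^-\preceq_{\rm cx}tG,\qquad G/t\preceq_{\rm cx}X^+,\qquad \E|X-X^\pm|^2\ls ne^{-c_0t^2}. $$
\end{lemma}

We also use Maurey's property $(\tau)$~\cite{Maurey}. If $V:\R^n\to[0,\infty)$ is continuous and $\widetilde V(x)=\inf_y\{V(y)+|x-y|^2/4\}$, then
\begin{equation}\label{eq:tau}
\E e^{\widetilde V(G)}\;\E e^{-V(G)}\ls1.
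\end{equation}

The last input is the (B)-theorem. Its Gaussian case is due to Cordero-Erausquin, Fradelizi and Maurey~\cite{CFM}. The general case follows from the logarithmic Brunn--Minkowski inequality~\cite{OpenAI} by a theorem of Saroglou~\cite{Saroglou}.

\begin{lemma}\label{lem:B}
If $X$ is symmetric and log-concave and $K$ is an origin symmetric convex body, then $s\mapsto\ln\PP\{X\in e^sK\}$ is concave on $\R$.
\end{lemma}

\section{Comparison of small ball probabilities}\label{sec:smallball}

Both parts of Theorem~\ref{th:smallball} are proved with the same test functions. For an origin symmetric convex body $K$ and $s>0$, define
$$ V_{K,s}(x)=-\ln\PP\{x+sG\in K\}. $$

\begin{lemma}\label{lem:V}
The function $V=V_{K,s}$ is nonnegative, even and convex, and
\begin{equation}\label{eq:V}
V(0)\ls V(x)\ls V(0)+\frac{|x|^2}{2s^2}.
\end{equation}
For every $a\ls V(0)$, the function $\sqrt{V-a}$ is $1/(\sqrt2\,s)$-Lipschitz.
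\end{lemma}

\begin{proof}
The function $e^{-V}$ is a convolution of even log-concave functions. It is smooth and positive, and
$$ \frac{|x|^2}{2s^2}-V(x)=\ln\int_Ke^{\langle x,y\rangle/s^2}\,\frac{e^{-|y|^2/(2s^2)}}{(2\pi s^2)^{n/2}}\,dy $$
is convex. Hence $0\preceq\nabla^2V\preceq s^{-2}I$, and~\eqref{eq:V} follows because $\nabla V(0)=0$. Moreover,
$$ a\ls V\bigl(x-s^2\nabla V(x)\bigr)\ls V(x)-\frac{s^2}2|\nabla V(x)|^2. $$
For $a<V(0)$ this says that $|\nabla\sqrt{V-a}|\ls1/(\sqrt2\,s)$. The case $a=V(0)$ is a limit.
\end{proof}

\paragraph{The upper bound for log-concave probabilities.}
We start with the case of part~(i) in which $K$ has full measure.

\begin{proposition}\label{prop:support}
Let $Z$ be an isotropic log-concave vector with values in an origin symmetric convex body $K\subseteq\R^n$. Then, for $t\gr C$,
$$ \gamma(5tK)\gr\exp\bigl(-ne^{-c_0t^2/2}\bigr). $$
\end{proposition}

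\begin{proof}
For $j\gr0$ set
$$ s_j=2^{-j},\qquad t_j=(j+1)t,\qquad\beta_j=\sqrt3\,s_{j+1}t_j,\qquad\alpha_j=\sum_{i<j}\beta_i. $$
Then $\alpha_0=0$ and $\alpha_j\ls2\sqrt3\,t\ls4t$. Put
$$ V_j=V_{5tK,s_j},\qquad J_j=\bigl(\E V_j(\alpha_jZ)\bigr)^{1/2}. $$
We have $J_0^2=-\ln\gamma(5tK)$. Since $\alpha_jZ\in4tK$, we also have $J_j^2\ls-\ln\PP\{s_jG\in tK\}$, and so $J_j\to0$.

The identity $s_j^2=s_{j+1}^2+3s_{j+1}^2$ and Jensen's inequality give
$$ V_j(x)=-\ln\E\exp\bigl(-V_{j+1}(x+\sqrt3\,s_{j+1}G)\bigr)\ls\E V_{j+1}(x+\beta_jG/t_j). $$
Let $(Z_1,Z_1^+)$ be the coupling of Lemma~\ref{lem:coupling} for the law of $Z$ and the parameter $t_j$, taken independent of $Z$. The convex order, applied conditionally on $Z$, gives
$$ J_j^2\ls\E V_{j+1}(\alpha_jZ+\beta_jZ_1^+). $$
By the Lipschitz bound for $\sqrt{V_{j+1}}$ and the triangle inequality in $L_2$,
$$ J_j\ls\bigl(\E V_{j+1}(\alpha_jZ+\beta_jZ_1)\bigr)^{1/2}+\frac{\beta_j}{\sqrt2\,s_{j+1}}\sqrt n\,e^{-c_0t_j^2/2}. $$
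The vector $\alpha_jZ+\beta_jZ_1$ is a convex combination of $\alpha_{j+1}Z$ and $\alpha_{j+1}Z_1$, which have the same law. The first term on the right is therefore at most $J_{j+1}$. Summing over $j$, we obtain
$$ J_0\ls2\sqrt n\sum_{j\gr1}jt\,e^{-c_0j^2t^2/2}\ls\sqrt n\,e^{-c_0t^2/4} $$
as soon as $t$ exceeds an absolute constant.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:smallball}{\rm (i)}$]
Let $Y$ have the law of $X$ conditioned on $K$. Let $B=\Cov(Y)$, with eigenvalues $\lambda_1,\ldots,\lambda_n>0$, and put $a=\sqrt{2\pi e}\,L_0$. Define $S$ to be the matrix with the same eigenvectors as $B$ and with eigenvalues $\min\{1,a\sqrt{\lambda_i}\}$. We claim that
\begin{equation}\label{eq:det}
\PP\{X\in K\}\ls\det S.
\end{equation}
Let $F$ be spanned by the eigenvectors for which $a\sqrt{\lambda_i}<1$, and let $d=\dim F$. The claim is trivial if $d=0$. Otherwise let $\rho$ and $g$ be the densities of the orthogonal projections of $X$ and $Y$ onto $F$. Then $\PP\{X\in K\}\,g\ls\rho$, and the two sides of~\eqref{eq:slicing} give
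$$ \PP\{X\in K\}\ls\frac{\|\rho\|_\infty}{\|g\|_\infty}\ls L_0^d(2\pi e)^{d/2}\prod_{a\sqrt{\lambda_i}<1}\sqrt{\lambda_i}=\det S. $$

Since $\E Y\in K$, the isotropic log-concave vector $B^{-1/2}(Y-\E Y)$ takes values in $2B^{-1/2}K$. We apply Proposition~\ref{prop:support} to it. As $S^2\preceq a^2B$, Anderson's inequality yields
$$ \PP\{SG\in10atK\}\gr\PP\{B^{1/2}G\in10tK\}\gr\exp\bigl(-ne^{-c_0t^2/2}\bigr). $$
Finally, $|S^{-1}x|\gr|x|$, so the density of $SG$ is at most $1/\det S$ times that of $G$. Hence
$$ \gamma(10atK)\gr\det S\cdot\exp\bigl(-ne^{-c_0t^2/2}\bigr). $$
Together with~\eqref{eq:det}, this proves (i) after rescaling $t$.
\end{proof}

\paragraph{The lower bound for log-concave probabilities.}
We need two lemmas. The first replaces Anderson's inequality for vectors that are centered but not symmetric. Its use of Jensen's inequality at a barycenter is in the spirit of V.~Milman and Pajor~\cite{MP}.

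\begin{lemma}\label{lem:recenter}
If $Y$ is centered and log-concave and $K$ is an origin symmetric convex body, then
$$ \PP\{Y\in2K\}\gr\exp\bigl(-\E V_{K,1}(Y)\bigr). $$
\end{lemma}

\begin{proof}
Write $V=V_{K,1}$ and let $\eta$ be the law of $Y$. By~\eqref{eq:V}, $V(Y)$ is integrable. Let $(Y,Z)$ have joint law
$$ e^{V(y)}\,\mathbf 1_K(y+z)\,d\eta(y)\,d\gamma(z). $$
By the definition of $V$, this is a probability measure with first marginal $\eta$. The function $g(z)=\eta(K-z)$ is log-concave. By Fubini's theorem, $g(Z)>0$ almost surely and
$$ \E\,\frac{e^{-V(Y)}}{g(Z)}=\gamma\{g>0\}\ls1. $$
Jensen's inequality gives $\E[-\ln g(Z)]\ls\E V(Y)$. The vector $Z$ is integrable because $Y+Z\in K$, and $z_0=\E Z=\E(Y+Z)$ belongs to $K$. By convexity of $-\ln g$, we get $-\ln g(z_0)\ls\E V(Y)$. It remains to note that $K-z_0\subseteq2K$.
\end{proof}

The second lemma compares randomly centered Gaussian small balls with centered ones. Estimates of this type go back to Dereich and Lifshits~\cite{DL}. We need a form with no constant in front of the logarithm.

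\begin{lemma}\label{lem:random}
Every origin symmetric convex body $K$ satisfies $\E V_{K,1}(G/2)\ls-\ln\gamma(K/\sqrt2)$.
\end{lemma}

\begin{proof}
Write $V=V_{K,1}$. By convexity and~\eqref{eq:V}, for all $x,y$,
$$ V(x/2)\ls\tfrac12V(y)+\tfrac12V(0)+\tfrac14|x-y|^2\ls V(y)+\tfrac14|x-y|^2. $$
Thus $V(x/2)\ls\widetilde V(x)$. By~\eqref{eq:tau} and Jensen's inequality, $\E V(G/2)\ls-\ln\E e^{-V(G)}$. If $G'$ is an independent copy of $G$, then $\E e^{-V(G)}=\PP\{G+G'\in K\}=\gamma(K/\sqrt2)$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:smallball}{\rm (ii)}$]
Let $t\gr t_0$, let $X^-$ be given by Lemma~\ref{lem:coupling}, and write $V=V_{K,1}$. Convexity and~\eqref{eq:V} give
\begin{align*}
\E V\Bigl(\frac X{4t}\Bigr)&\ls\frac12\E V\Bigl(\frac{X^-}{2t}\Bigr)+\frac12\E V\Bigl(\frac{X-X^-}{2t}\Bigr)\\
&\ls\frac12\E V(G/2)+\frac12V(0)+\frac{\E|X-X^-|^2}{16t^2}\ls\E V(G/2)+ne^{-c_0t^2}.
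\end{align*}
Lemma~\ref{lem:recenter} for $Y=X/(4t)$ and Lemma~\ref{lem:random} now show that
$$ \PP\{X\in8tK\}\gr\exp\bigl(-ne^{-c_0t^2}\bigr)\,\gamma(K/\sqrt2). $$
Replace $K$ by $\sqrt2K$ and rescale $t$.
\end{proof}

Two product measures prove the optimality asserted in Theorem~\ref{th:smallball}. Let $t\gr1$. If $X$ is uniform on $K=[-\sqrt3,\sqrt3]^n$, then
$$ \frac{\PP\{X\in K\}}{\gamma(tK)}=\bigl(1-\PP\{|G_1|>\sqrt3\,t\}\bigr)^{-n}\gr\exp\bigl(ne^{-Ct^2}\bigr). $$
If $\mathcal E$ is the isotropic product of two-sided exponential variables and $K=[-3t,3t]^n$, then, since $3\sqrt2<9/2$,
$$ \frac{\gamma(K)}{\PP\{\mathcal E\in tK\}}\gr\left(\frac{1-e^{-9t^2/2}}{1-e^{-3\sqrt2\,t^2}}\right)^n\gr\exp\bigl(ne^{-Ct^2}\bigr). $$

\section{Negative moments and $L_2$-Sudakov minoration}\label{sec:negative}

The factor in Theorem~\ref{th:smallball} is the same for all dilates of $K$, so the inequalities can be integrated.

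\begin{proof}[Proof of Theorem~$\ref{th:negative}$]
Choose $t=C\sqrt{\ln(en/q)}$ with $C$ so large that Theorem~\ref{th:smallball} applies and $ne^{-ct^2}\ls q$. By part~(i),
$$ \E\phi(X)^{-q}=q\int_0^\infty\frac{\PP\{\phi(X)\ls r\}}{r^{q+1}}\,dr\ls e^qq\int_0^\infty\frac{\PP\{\phi(G)\ls tr\}}{r^{q+1}}\,dr=(et)^q\,\E\phi(G)^{-q}. $$
Part~(ii) gives the same inequality with $X$ and $G$ interchanged. This proves~\eqref{eq:negative}.

For optimality we may assume $q\ls n/4$, since otherwise the logarithm is of constant order. Take $\phi=\|\cdot\|_\infty$, and choose $m=\lceil2q\rceil$ disjoint blocks of $N=\lfloor n/m\rfloor$ coordinates. Let $Y$ have independent, identically distributed log-concave coordinates, and let $M_j$ be the maximum of $|Y_i|$ over the $j$-th block. Then $\phi(Y)\gr\prod_jM_j^{1/m}$. Independence and~\eqref{eq:Latala} give
$$ \|\phi(Y)\|_{-q}\gr\|M_1\|_{-q/m}\gr\|M_1\|_{-1/2}\gr c\,\E M_1. $$
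Since $\ln(eN)\simeq\ln(en/q)$, it follows that
$$ \|\phi(G)\|_{-q}\gr c\sqrt{\ln(en/q)},\qquad\|\phi(\mathcal E)\|_{-q}\gr c\ln(en/q). $$
On the isotropic cube $\phi\ls\sqrt3$, so the cube attains the lower bound in~\eqref{eq:negative}. That bound, applied to the cube, also gives $\|\phi(G)\|_{-q}\ls C\sqrt{\ln(en/q)}$. Hence $\mathcal E$ attains the upper bound.
\end{proof}

For non-symmetric gauges the loss can be exponential. Let $n\gr2$, let $X_i+1$ be independent standard exponential variables, and let $O$ be the positive or the negative orthant. Consider the gauge $\phi_\lambda(x)=|x|+\lambda\operatorname{dist}(x,O)$. For $Y=X$ and for $Y=G$,
$$ \lim_{\lambda\to\infty}\E\phi_\lambda(Y)^{-1}=\E\bigl[|Y|^{-1}\mathbf 1_O(Y)\bigr]\simeq n^{-1/2}\,\PP\{Y\in O\}. $$
Indeed, conditionally on $O$ the coordinates are independent, with bounded densities and second moments. Now $\gamma(O)=2^{-n}$, while $\PP\{X\in O\}$ equals $e^{-n}$ or $(1-1/e)^n$. Both sides of~\eqref{eq:negative} therefore fail for gauges.

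For an individual vector, the upper comparison at negative orders is never worse than the one at the first moment.

\begin{proposition}\label{prop:transfer}
Let $X$ be isotropic and log-concave, and suppose that $\E\phi(X)\ls\alpha\,\E\phi(G)$ for all norms $\phi$. Then $\gamma(K)\ls e\,\PP\{X\in C\alpha K\}$ for every origin symmetric convex body $K$. Consequently, $\|\phi(X)\|_{-q}\ls C\alpha\|\phi(G)\|_{-q}$ for all norms $\phi$ and all $1\ls q<n$.
\end{proposition}

\begin{proof}
Put $W=V_{K,1}-V_{K,1}(0)$ and $m=1+\E W(G/2)$. The set $D=\{W\ls2m\}$ is an origin symmetric convex body, and $\gamma(2D)\gr1/2$ by Markov's inequality. By~\eqref{eq:Latala}, the norm with unit ball $D$ has Gaussian mean at most $C$. The hypothesis then gives $\PP\{X\in C_1\alpha D\}\gr1/2$.

Let $t\gr8C_1\alpha$ and $\xi=\sqrt{W(X/t)}$. Since $W$ is convex and $W(0)=0$, we have $\PP\{\xi\ls\sqrt m/2\}\gr1/2$. By Lemma~\ref{lem:V} and~\eqref{eq:KLS}, $\Var\xi\ls C/t^2$. Chebyshev's inequality now gives $\|\xi\|_2\ls\sqrt m/2+C/t$. Testing the hypothesis on the Euclidean norm shows that $\alpha\gr c$. Hence, for $t=C_2\alpha$ with $C_2$ large, $\E\xi^2\ls m$, that is,
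$$ \E V_{K,1}(X/t)\ls\E V_{K,1}(G/2)+1. $$
Lemmas~\ref{lem:recenter} and~\ref{lem:random} give the first assertion. The second follows by integration, as above.
\end{proof}

Our last application concerns Sudakov minoration. The expected supremum was bounded from below in~\cite{HL} with the loss $\sqrt{\ln(en)}$, and in~\cite[Theorem~6.1]{Brazitikos} with the loss appearing below. The same lower bound holds with high probability.

\begin{corollary}\label{cor:Sudakov}
Let $X$ be isotropic and log-concave in $\R^n$, let $1\ls p\ls n$ and $\varepsilon>0$, and let $T\subseteq\R^n$ be bounded with $N(T,\varepsilon B_2^n)\gr e^p$. Then
$$ \PP\left\{\sup_{x,y\in T}\langle x-y,X\rangle\ls c\varepsilon\sqrt{\frac p{\ln(en/p)}}\right\}\ls e^{-cp}. $$
\end{corollary}

\begin{proof}
For $\delta>0$ let $D=\overline{\operatorname{conv}}(T-T)+\delta B_2^n$. This body contains a translate of $T$. The duality theorem of Artstein, V.~Milman and Szarek~\cite{AMS} states that
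$$ N(D,\varepsilon B_2^n)\ls N(B_2^n,c_1\varepsilon D^\circ)^{C_1}. $$
Hence there are at least $e^{p/C_1}$ points $x_i\in B_2^n$ whose differences lie outside $c_1\varepsilon D^\circ$. We follow the packing argument of~\cite{KuelbsLi}. Put $\lambda=\sqrt{p/C_1}$ and $K=\frac12c_1\varepsilon\lambda D^\circ$. The sets $\lambda x_i+K$ are disjoint, and by~\eqref{eq:V} each has Gaussian measure at least $e^{-\lambda^2/2}\gamma(K)$. Thus $\gamma(K)\ls e^{-p/(2C_1)}$.

Take $t=C\sqrt{\ln(en/p)}$ so that $ne^{-ct^2}\ls p/(4C_1)$. Theorem~\ref{th:smallball}(i), applied to $K/t$, gives
$$ \PP\{h_D(X)\ls c_1\varepsilon\lambda/(2t)\}\ls e^{-p/(4C_1)}. $$
Let $\delta\to0$ and decrease the constant in the threshold.
\end{proof}

\section{Lower deviations of even convex functions}\label{sec:deviation}

Throughout this section $X$ is symmetric, isotropic and log-concave, with law $\mu$, and $R=32\pi eL_0^2$. The second derivative of $s\mapsto\ln\E e^{-sf(X)}$ is the variance of $f$ under the log-concave measure proportional to $e^{-sf}\mu$. That measure may have a large covariance, so~\eqref{eq:KLS} is not directly useful. We shall correct the covariance by a Gaussian factor. The next proposition bounds the cost of doing so.

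\begin{proposition}\label{prop:cost}
For every closed origin symmetric convex set $K$ and every matrix $Q\succeq0$,
$$ \int_Ke^{-\langle Qx,x\rangle}\,d\mu(x)\gr\mu(K)^3\,e^{-2R\tr Q}. $$
\end{proposition}

\begin{proof}
We may assume that $\mu(K)=e^{-p}>0$. Let $Y$ have the law of $X$ conditioned on $K$, and let $B=\Cov(Y)$ have eigenvalues $\lambda_i$. Let $D$ be the matrix with the same eigenvectors and with eigenvalues $\max\{1,\lambda_i/R\}$. We first show that
\begin{equation}\label{eq:large}
\det D\ls e^{2p}.
\end{equation}
Let $E$ be spanned by the eigenvectors with $\lambda_i>R$. We may assume that $d=\dim E\gr1$. Let $\rho$ and $g$ be the densities of the projections of $X$ and $Y$ onto $E$, so that $g\ls e^p\rho$. Log-concavity gives $\sqrt{\rho(0)\rho(x)}\ls\rho(x/2)$, and therefore
$$ 1=\int_Eg\ls\sqrt{e^p\|g\|_\infty}\int_E\sqrt\rho\ls2^d\sqrt{e^p\|g\|_\infty/\rho(0)}. $$
Since $\rho(0)=\|\rho\|_\infty\gr(2\pi e)^{-d/2}$, we get $\|g\|_\infty\gr e^{-p}(32\pi e)^{-d/2}$. The upper bound in~\eqref{eq:slicing} now gives $\prod_{\lambda_i>R}\lambda_i\ls e^{2p}R^d$, which is~\eqref{eq:large}.

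Next put $Z=B^{-1/2}Y$ and $A=B^{1/2}QB^{1/2}$. We use coordinates in which $A$ is diagonal, with entries $a_i\gr0$. The function $z\mapsto\E e^{-\langle A(Z+z),Z+z\rangle}$ is even and log-concave, and hence maximal at $0$. Averaging it over a Gaussian $z$ gives
$$ \E e^{-\langle QY,Y\rangle}\gr\E\prod_i\frac{e^{-a_iZ_i^2/(1+2a_i)}}{\sqrt{1+2a_i}}\gr\prod_i\frac{e^{-a_i/(1+2a_i)}}{\sqrt{1+2a_i}}\gr\frac1{\det(I+2QB)}. $$
Here we used Jensen's inequality, $\E Z_i^2=1$, and $u/(1+u)\ls\ln(1+u)$. Since $B\preceq RD$ and $D^{-1}\preceq I$,
$$ \det(I+2QB)\ls\det(I+2RQD)=\det(D^{-1}+2RQ)\det D\ls e^{2R\tr Q}e^{2p}. $$
The integral in the statement equals $e^{-p}\,\E e^{-\langle QY,Y\rangle}$, and the result follows.
\end{proof}

We prove Theorem~\ref{th:deviation} in a more general form: a uniform variance bound implies a subgaussian lower tail.

\begin{theorem}\label{th:variance}
Let $X$ be symmetric, isotropic and log-concave, let $f:\R^n\to\R$ be even and convex, and let $v>0$. Suppose that $\E f(Y)^2<\infty$ and $\Var f(Y)\ls v$ for every symmetric log-concave $Y$ with $\Cov(Y)\preceq3RI$. Then, for every $t>0$,
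$$ \PP\{f(X)\ls\E f(X)-t\}\ls e^{-t^2/(6v)}. $$
\end{theorem}

\begin{proof}
Subtracting $f(0)$, we may assume that $f\gr0$. Put $r=\E f(X)-t$ and $K=\{f\ls r\}$. We may also assume that $\mu(K)=e^{-p}>0$. For $s\gr0$ and $Q\succeq0$ define
$$ \Psi(s,Q)=-\ln\int e^{-sf(x)-\langle Qx,x\rangle}\,d\mu(x)-3R\tr Q,\qquad F(s)=\sup_{Q\succeq0}\Psi(s,Q). $$
Restricting the integral to $K$ and using Proposition~\ref{prop:cost}, we get
\begin{equation}\label{eq:Fupper}
\Psi(s,Q)\ls sr+3p-R\tr Q.
\end{equation}
The function $\Psi$ is continuous and $\Psi(s,0)\gr0$. By~\eqref{eq:Fupper}, for $s$ in a bounded interval the supremum may be restricted to a fixed compact set of matrices. Hence it is attained at some $Q_s$, and $F$ is continuous on $[0,\infty)$.

Let $\nu_s$ be the probability measure proportional to $e^{-sf(x)-\langle Q_sx,x\rangle}d\mu(x)$. It is even and log-concave. For a unit vector $\theta$, the right derivative of $u\mapsto\Psi(s,Q_s+u\,\theta\otimes\theta)$ at $0$ is nonpositive. This means that $\int\langle x,\theta\rangle^2d\nu_s\ls3R$. By hypothesis, $\Var_{\nu_s}f\ls v$.

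For $s>0$ and $|h|<s$,
$$ F(s+h)\gr\Psi(s+h,Q_s)=F(s)-\ln\int e^{-hf}\,d\nu_s. $$
The right hand side is smooth in $h$, and its second derivative at $0$ is $-\Var_{\nu_s}f$. Thus $H(s)=F(s)+vs^2/2$ satisfies
$$ \liminf_{h\to0}\frac{H(s+h)+H(s-h)-2H(s)}{h^2}\gr0,\qquad s>0. $$
Consequently, for $\delta>0$ and affine $\ell$, the continuous function $H(s)+\delta s^2-\ell(s)$ has no local maximum in $(0,\infty)$. It follows that $H$ is convex on $[0,\infty)$.

Jensen's inequality gives $\Psi(0,Q)\ls(1-3R)\tr Q\ls0$, so $H(0)=0$. Also $H(h)\gr\Psi(h,0)=h\,\E f(X)+o(h)$ as $h\downarrow0$. By convexity, $H(s)\gr s\,\E f(X)$ for all $s\gr0$. Comparing with~\eqref{eq:Fupper}, we obtain
$$ s\,\E f(X)-\frac{vs^2}2\ls F(s)\ls s\bigl(\E f(X)-t\bigr)+3p. $$
The choice $s=t/v$ gives $p\gr t^2/(6v)$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:deviation}$]
By~\eqref{eq:KLS}, Theorem~\ref{th:variance} applies with $v=Cb^2$.
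\end{proof}

The function $f(x)=x_1$ of the vector $\mathcal E$ shows that $f$ has to be even. To see that $X$ has to be symmetric, let $X_0$ be two-sided exponential of variance one, and let $X_1+1,\ldots,X_N+1$ be standard exponential, all independent. The seminorm $f(x)=\max_{1\ls i\ls N}|x_0+x_i|$ is $\sqrt2$-Lipschitz, and $\E f(X)\gr\ln N-1$. The event
$$ -\tfrac12\ln N-1\ls X_0\ls-\tfrac12\ln N,\qquad\max_{i\gr1}X_i\ls\ln N $$
has probability at least $cN^{-1/\sqrt2}$, and on it $f(X)\ls\frac12\ln N+2$. So, for large $N$, a lower deviation of size $t=\frac12\ln N-3$ has probability at least $e^{-Ct}$.

\section{Weak--strong moments of negative order}\label{sec:weakstrong}

Theorem~\ref{th:deviation} controls a norm down to half of its mean. The (B)-theorem carries the estimate to all smaller radii.

\begin{proof}[Proof of Theorem~$\ref{th:weakstrong}$]
Let $\Sigma=\Cov(X)$. The norm $x\mapsto\|\Sigma^{1/2}x\|$ has Lipschitz constant $\sigma_2(X)$. Put $U=\|X\|/\E\|X\|$. Theorem~\ref{th:deviation}, applied to $\Sigma^{-1/2}X$, gives
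\begin{equation}\label{eq:U}
\PP\{U\ls1-u\}\ls e^{-c_1ku^2},\qquad u>0.
\end{equation}
By Lemma~\ref{lem:B}, $h(s)=\ln\PP\{U\ls e^s\}$ is concave. Markov's inequality gives $h(\ln2)\gr-\ln2$, and~\eqref{eq:U} gives $h(-\ln2)\ls-c_1k/4$. Set $\kappa=c_1k/(16\ln2)$.

If $\kappa\gr1/2$, the slope of $h$ between $-\ln2$ and $\ln2$ is at least $\kappa$. For $s\ls-\ln2$, concavity then gives
$$ h(s)\ls-c_1k/4+\kappa(s+\ln2)\ls\kappa s. $$
Suppose that $\kappa<1/2$. For $\varepsilon\ls C_0^{-2}$, \eqref{eq:Latala} gives $\PP\{U\ls\varepsilon\}\ls\sqrt\varepsilon\ls\varepsilon^\kappa$. For $C_0^{-2}\ls\varepsilon\ls1/2$, we have $\PP\{U\ls\varepsilon\}\ls e^{-c_1k/4}\ls\varepsilon^{c_1k/(8\ln C_0)}$. This proves~\eqref{eq:KV}, with a constant that we call $c_2$.

Let $c_3=\min\{c_1/2,c_2/4\}$. If $q\gr c_3k$, the right hand side of~\eqref{eq:weakstrong} is nonpositive for $C\gr c_3^{-1/2}$. Assume therefore that $1\ls q\ls c_3k$, and put
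$$ \delta=\sqrt{2q/(c_1k)}\ls1,\qquad\xi=(1-U)_+. $$
By~\eqref{eq:U}, $\E e^{c_1k\xi^2/2}\ls2$. On the event $\{U\gr1/2\}$,
$$ U^{-q}\ls e^{2q\xi}\ls\exp\bigl(q\delta+q\xi^2/\delta\bigr)=e^{q\delta}\bigl(e^{c_1k\xi^2/2}\bigr)^\delta. $$
By Jensen's inequality, this event contributes at most $2^\delta e^{q\delta}\ls e^{2q\delta}$ to $\E U^{-q}$. By~\eqref{eq:KV}, its complement contributes at most
$$ \sum_{j\gr1}2^{(j+1)q}\,2^{-jc_2k}\ls\sum_{j\gr1}2^{-jc_2k/2}\ls\frac Ck\ls C'\delta. $$
Hence $\E U^{-q}\ls e^{Cq\delta}$, and so $\|U\|_{-q}\gr1-C\delta$. Since $\delta\,\E\|X\|=\sqrt{2q/c_1}\,\sigma_2(X)$, this is~\eqref{eq:weakstrong}.
\end{proof}

\noindent {\bf Keywords:} log-concave random vectors, negative moments, small ball probabilities, Gaussian comparison, lower deviations.

\smallskip

\noindent {\bf 2020 Mathematics Subject Classification:} Primary 60E15; Secondary 52A23, 46B09.

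\end{document}
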